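\documentclass[10pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newcommand{\minp}{(\min,+)}
\newcommand{\R}{\mathbf{R}}
\newcommand{\om}{\otimes}
\newcommand{\V}{\mathcal{V}}
\newcommand{\nm}[1]{\|#1\|_\infty}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{Error Bound for $\minp$ Approximate Dynamic Programming
based on a Single Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a direct proof of the $L_\infty$ error bound of Lakshminarayanan and Bhatnagar for $\minp$ Approximate Dynamic Programming (ADP) in discounted Markov Decision Processes (MDPs). The bound says that the $\minp$ approximate value function is within a factor $2/(1-\alpha)$ of the best approximation in the span of the features, where $\alpha$ is the discount factor. We truncate the optimal solution at a shifted copy of an arbitrary competitor. Optimality forces the truncation to change nothing, and the bound follows. The proof needs no projection operator, no fixed point theorem for the approximate problem, and no independence assumption on the features.
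\end{abstract}

\section{Introduction}
A Markov Decision Process (MDP) models decisions taken over time under uncertainty. Its optimal value function $J^*\in\R^n$ satisfies $J^*=TJ^*$, where $T$ is the Bellman operator. When the number $n$ of states is large, Approximate Dynamic Programming (ADP) looks for a substitute for $J^*$ among the combinations of $k\ll n$ features, the columns of a matrix $\Phi$. For instance, the Approximate Linear Program (ALP) minimizes $c^\top\Phi r$ subject to $\Phi r\geq T\Phi r$, and its error is controlled in a weighted $L_1$-norm \cite{ALP}.

Lakshminarayanan and Bhatnagar \cite{LB} combine the features in the $\minp$ algebra instead, putting $\Phi\om r=\min_j(\phi_j+r(j))$. For a vector $c$ with positive entries they study the program
\begin{align}\label{prog}
\min_r\ c^\top(\Phi\om r)\qquad\text{s.t.}\qquad \Phi\om r\geq T(\Phi\om r),
\end{align}
which is a form of their $\minp$ Projected Bellman Equation (MPPBE). Their main theorem \cite[Section 5.1]{LB} states that its solution $r^*$ obeys
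\begin{align}\label{main}
\nm{J^*-\Phi\om r^*}\leq\frac{2}{1-\alpha}\,\min_r\nm{J^*-\Phi\om r}.
\end{align}

We know of two earlier routes to \eqref{main}. The one in \cite{LB} shows that the optimizer is unique, that it is the least feasible point, and that it minimizes the $L_\infty$ error among feasible points. It then compares the optimizer with a feasible point built by the shifting argument of \cite{ALP}.

The second and shorter route goes through the $\minp$ projection $\Pi_M$. It is taken in \cite[Sections 6--7]{LBQ} for $Q$-values and in \cite[Proposition 1]{Bach} for deterministic MDPs; see also \cite{AGL,LK}. The pattern goes back to \cite{Gordon,TVR}. In its shortest form, applied to \eqref{prog}, it has the following steps:
\begin{itemize}
\item[(a)] construct $\Pi_M$;
\item[(b)] show that $\Pi_M$ is monotone and commutes with adding constants, so that $\Pi_MT$ is a contraction;
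\item[(c)] bound $\nm{\Pi_MJ^*-J^*}$ by twice the best approximation error;
\item[(d)] use optimality to show that $V=\Phi\om r^*$ equals $\Pi_MTV$;
\item[(e)] combine these by the triangle inequality.
\end{itemize}
Our observation is that the optimality argument in (d), applied to one explicit vector in place of $\Pi_MTV$, already gives the bound. Steps (a)--(c) are then unnecessary. The ingredients are classical: improving a supersolution by a pointwise minimum is the basic move of Perron's method, and appears in ADP in \cite{LB,BWL}, while the scalar inequality at which we arrive is the one reached in (e). We claim only the shortcut. The note contains the following.
\begin{enumerate}
\item A proof of \eqref{main}, with the same constant, for every optimizer and every $c>0$. It uses one elementary inequality for $T$ and the closure of the span under minima and shifts.
\item A check that \eqref{prog} has an optimizer and that it yields the unique solution of the MPPBE. The proof of the bound does not depend on this.
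\end{enumerate}
Sections~\ref{mdp} and~\ref{semiring} fix the notation for MDPs and for the $\minp$ span. Section~\ref{mppbe} contains the proofs, and section~\ref{concl} concludes.

\section{Discounted Reward MDPs}\label{mdp}
Let $S=\{1,\ldots,n\}$ be the states, $A$ a finite set of actions, $p_a(s,s')$ the transition probabilities, $g\colon S\to\R$ the reward, and $0<\alpha<1$ the discount factor. The Bellman operator is
\begin{align*}
(TJ)(s)=\max_{a\in A}\Big(g(s)+\alpha\sum_{s'}p_a(s,s')J(s')\Big),\qquad J\in\R^n.
\end{align*}
The only result we quote is the Bellman equation $J^*=TJ^*$ \cite{BertB}. Inequalities and minima of vectors are componentwise, and $J+t$ is the vector obtained by adding $t\in\R$ to every entry of $J$. The next lemma is standard.

\begin{lemma}\label{bell}
If $J\leq J'+t$, then $TJ\leq TJ'+\alpha t$. In particular, $T$ is monotone.
\end{lemma}
\begin{proof}
Average the hypothesis against $p_a(s,\cdot)$, multiply by $\alpha$, add $g(s)$ and maximize over $a$. Monotonicity is the case $t=0$.
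\end{proof}

\section{The $\minp$ Subsemimodule}\label{semiring}
Let $\Phi$ be an $n\times k$ matrix with entries in $\R\cup\{+\infty\}$ and columns $\phi_1,\ldots,\phi_k$. We may assume that every row and every column has a finite entry: an infinite row makes the right side of \eqref{main} infinite, and an infinite column can be deleted. Put
\begin{align*}
\V=\{\Phi\om r: r\in\R^k\}\subset\R^n.
\end{align*}
Allowing weights equal to $+\infty$, as in \cite{LB}, changes nothing. A vector with an infinite entry has infinite objective and infinite error. If $\Phi\om r$ is finite, its infinite weights can be replaced by large real ones.

The set $\V$ is closed under shifts and pairwise minima, because
\begin{align}\label{closed}
(\Phi\om r)+t=\Phi\om(r+t),\qquad \min(\Phi\om r,\Phi\om r')=\Phi\om\min(r,r').
\end{align}

\section{$\minp$ Projected Bellman Equation}\label{mppbe}
We call $V\in\V$ \emph{feasible} if $V\geq TV$, and call $r$ feasible if $\Phi\om r$ is. Thus \eqref{prog} minimizes $c^\top V$ over the feasible vectors.

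\subsection{Approximation Guarantee}
\begin{theorem}\label{thm}
Let $c>0$ and let $r^*$ be any optimal solution of \eqref{prog}. Then for every $r\in\R^k$,
\begin{align*}
\nm{J^*-\Phi\om r^*}\leq\frac{2}{1-\alpha}\nm{J^*-\Phi\om r}.
\end{align*}
\end{theorem}
\begin{proof}
Write $V=\Phi\om r^*$, $W=\Phi\om r$, $\delta=\nm{J^*-V}$ and $\epsilon=\nm{J^*-W}$. Lemma~\ref{bell} and $TJ^*=J^*$ give
\begin{align}\label{step}
J^*-\alpha\delta\;\leq\; TV\;\leq\; J^*+\alpha\delta\;\leq\; W+\epsilon+\alpha\delta.
\end{align}
Truncate $V$ at the last of these vectors:
\begin{align*}
U=\min(V,\;W+\epsilon+\alpha\delta)\in\V.
\end{align*}
Both arguments of the minimum dominate $TV$, so $U\geq TV\geq TU$ and $U$ is feasible. As $U\leq V$ and $c>0$, optimality forces $U=V$. Hence
\begin{align*}
J^*-\alpha\delta\;\leq\; TV\;\leq\; V\;\leq\; W+\epsilon+\alpha\delta\;\leq\; J^*+2\epsilon+\alpha\delta,
\end{align*}
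and therefore $\delta\leq2\epsilon+\alpha\delta$.
\end{proof}

Taking $r$ to be a best approximation gives \eqref{main}, and the proof of the main theorem is complete. We never had to show that the shifted competitor is feasible, because the shift is expressed through the unknown error $\delta$ itself. The constant cannot be lowered, as the following example shows. Examples of this kind are familiar from state aggregation \cite{TVR}.

\begin{example}
Take two states and one action, which always leads to state $2$. Let $g=(1,0)$, $k=1$ and $\phi_1=(0,0)$. Then $J^*=(1,0)$ and the best approximation error is $1/2$. The constraints are $r\geq1+\alpha r$ and $r\geq\alpha r$, so $r^*=1/(1-\alpha)$. The error at state $2$ is $1/(1-\alpha)$, which is equality in \eqref{main}.
\end{example}

\subsection{Existence of the solution}
For completeness, we verify the facts from \cite{LB} that justify speaking of ``the solution''. The first argument is the usual Perron construction.

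\begin{lemma}\label{exist}
There is a least feasible $\underline r\in\R^k$. It is optimal in \eqref{prog}, and for $c>0$ every optimal $r^*$ has $\Phi\om r^*=\Phi\om\underline r$.
\end{lemma}
\begin{proof}
Feasible points exist, since for any $W\in\V$ and large $t$ we have $T(W+t)\leq TW+\alpha t\leq W+t$. If $r$ is feasible, the least entry $m$ of $\Phi\om r$ satisfies $m\geq\min_s g(s)+\alpha m$. So $\phi_j+r(j)\geq m\geq\min_s g(s)/(1-\alpha)$ for each $j$, and $\underline r(j)=\inf\{r(j): r\text{ feasible}\}$ is finite. For every feasible $r$ and every $j$,
\begin{align*}
T(\Phi\om\underline r)\leq T(\Phi\om r)\leq\Phi\om r\leq\phi_j+r(j).
\end{align*}
Taking the infimum over $r$ and then the minimum over $j$ shows that $\underline r$ is feasible. The remaining claims hold because $\Phi\om\underline r$ lies below every feasible vector.
\end{proof}

Under the assumption of \cite{LB} that $r\mapsto\Phi\om r$ is injective, the optimal weights are unique as well. Also, $\underline r$ does not depend on $c$ and stays optimal for every $c\geq0$. So \eqref{main} holds for a $c\geq 0$ with zero entries whenever the optimizer is unique.

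The projection enters only in the statement of the MPPBE. For $u\in\R^n$, let $\Pi_Mu$ be the least element of $\V$ that dominates $u$. It exists because $\Phi\om r\geq u$ if and only if $r(j)\geq\max_s(u(s)-\phi_j(s))$ for all $j$.

\begin{corollary}
The MPPBE $V=\Pi_MTV$ has exactly one solution, namely $\Phi\om\underline r$. This solution therefore satisfies \eqref{main}.
\end{corollary}
\begin{proof}
Let $V=\Phi\om\underline r$ and $U=\Pi_MTV$. Since $V\geq TV$, we have $V\geq U\geq TV\geq TU$. Thus $U$ is feasible, and $U=V$ by Lemma~\ref{exist}. If $V'$ is also a solution and $t=\nm{V-V'}$, then $TV'\leq TV+\alpha t\leq V+\alpha t\in\V$, whence $V'\leq V+\alpha t$. By symmetry $t\leq\alpha t$, so $t=0$.
\end{proof}

\section{Conclusion}\label{concl}
We obtained the $L_\infty$ guarantee of \cite{LB}, with its sharp constant, by testing the optimizer against one truncation of itself. The features entered the proof only through \eqref{closed}, so Theorem~\ref{thm} holds verbatim for any family of vectors closed under shifts and pairwise minima. An ordinary linear span is generally not closed under minima, and this is the one step at which the argument fails for an ALP whose span contains the constants.

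\begin{thebibliography}{99}
\bibitem{AGL} M.~Akian, S.~Gaubert and A.~Lakhoua. The max-plus finite element method for solving deterministic optimal control problems: basic properties and convergence analysis. \emph{SIAM J. Control Optim.}, 47(2):817--848, 2008.
\bibitem{Bach} F.~Bach. Max-plus matching pursuit for deterministic Markov decision processes. arXiv:1906.08524, 2019.
\bibitem{BertB} D.~P. Bertsekas. \emph{Dynamic Programming and Optimal Control}, volume II. Athena Scientific, 3rd edition, 2007.
\bibitem{BWL} P.~N. Beuchat, J.~Warrington and J.~Lygeros. Accelerated point-wise maximum approach to approximate dynamic programming. arXiv:1901.03619, 2019.
\bibitem{ALP} D.~P. de Farias and B.~Van Roy. The linear programming approach to approximate dynamic programming. \emph{Operations Research}, 51(6):850--865, 2003.
\bibitem{Gordon} G.~J. Gordon. Stable function approximation in dynamic programming. In \emph{Proc. ICML}, 1995.
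\bibitem{LB} C.~Lakshminarayanan and S.~Bhatnagar. Approximate dynamic programming based on projection onto the $\minp$ subsemimodule. arXiv:1403.4175, 2014.
\bibitem{LBQ} C.~Lakshminarayanan and S.~Bhatnagar. Approximate dynamic programming with $\minp$ linear function approximation for Markov decision processes. arXiv:1403.4179, 2014.
\bibitem{LK} Y.~Liu and M.~A.~S. Kolarijani. Fitted Q-iteration via max-plus-linear approximation. arXiv:2409.08422, 2024.
\bibitem{TVR} J.~N. Tsitsiklis and B.~Van Roy. Feature-based methods for large scale dynamic programming. \emph{Machine Learning}, 22:59--94, 1996.
\end{thebibliography}
\end{document}
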